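# Parallel complexity of deterministic methods for solving monotone complementarity and convex minimization problems to high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation and smoothing methods for nonlinear complementarity problems evaluate the underlying mapping many times per iteration. We determine how much a deterministic method can gain from such evaluations when computation is not counted. Consider monotone semidefinite complementarity problems in $\nu$ variables, with Lipschitz constant 1 and a solution in the unit ball. For accuracy $\epsilon$ below a fixed negative power of $2\nu$, the optimal worst-case number of rounds of $K$ evaluations is, up to absolute constant factors,

$$1+\frac{\nu\ln(1/\epsilon)}{1+\min\{(\ln K)^2/\nu,\ \ln K\}}.$$

The same holds for minimizing a convex function with values in $[0,1]$ over a convex body. For deterministic methods and this range of accuracy, this answers a question posed by Nemirovski in 1994. In particular, $e^{\sqrt\nu}$ evaluations per round, with derivatives of all orders, save only a constant factor over a single evaluation. We also obtain a polynomial gap between deterministic and randomized parallel methods for Lipschitz convex minimization, and a sharp bound for weak nets in convex bodies.

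**Key words.** semidefinite complementarity problem – convex minimization – parallel oracle complexity – smoothing – weak net

## 1. Introduction

Path-following methods are well understood for complementarity problems with affine data. Over the cone of $n\times n$ positive semidefinite matrices, interior-point methods gain a digit of accuracy on monotone affine problems every $O(\sqrt n)$ iterations [12]. Dai et al. [7] recently obtained this rate for a smoothing Newton method on linear conic programs. Less is known for nonlinear problems. X. Chen and Tseng [6] proved global linear convergence of a non-interior continuation method under strong monotonicity, with a ratio that depends on the conditioning of the mapping. Each of their iterations uses a Jacobian and a line search with possibly many trial points. One could gather still more information per iteration, for example by applying the convolution smoothing of C. Chen and Mangasarian [5] to the mapping itself, using a quadrature rule. In this paper we find the best rate, independent of conditioning, that any deterministic scheme of this kind can have.

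We first state the problem, following [6]. Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with a fixed block-diagonal structure, equipped with the trace inner product, and let $\nu:=\dim\mathcal S$. [Thus $\nu=n(n+1)/2$ for a single block, and $\nu=n$ for the ordinary complementarity problem.] Let $\mathcal S_+$ be the cone of positive semidefinite elements of $\mathcal S$, and let $[\cdot]_+$ be the projection onto it. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem (SDCP) asks for an $x$ with

$$x\in\mathcal S_+,\qquad F(x)\in\mathcal S_+,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

We call $x\in\mathcal S$ an *$\epsilon$-solution* if the projection residual $R(x):=\|x-[x-F(x)]_+\|$ is at most $\epsilon$. Let $\mathcal F$ be the class of continuously differentiable, monotone, 1-Lipschitz mappings $F$ for which (1) has a solution of norm at most 1.

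We next describe the methods considered. A *$K$-point method* is deterministic and works in rounds. In each round it uses the earlier answers to choose at most $K$ points, not necessarily in $\mathcal S_+$, and it receives local information about $F$ at these points. After the last round it outputs a point. Computation between rounds is unrestricted. In our lower bounds, the information at a point may be the whole germ of $F$, and hence may include all derivatives. Our upper bound for SDCP uses only values of $F$. An iteration of [6, Algorithm 1] takes at most three rounds if each of its line searches has at most $K$ trial points.

Nemirovski [18] introduced this model for minimizing a convex function with values in $[0,1]$ over a $\nu$-dimensional cube. For $K=1$, the optimal number of rounds is of order $\nu\ln(1/\epsilon)$ [19]. He asked how far this can be reduced for larger $K$, and proved a lower bound of order $(\nu/\ln(2K\nu))^{1/3}\ln(1/\epsilon)$. Related bounds for randomized methods and other norms appear in [1, 8]. Bubeck et al. [4] raised the dependence on dimension to $\sqrt\nu$, up to logarithms, for polynomial $K$. We know of no stronger bound for deterministic methods with polynomial $K$. On the algorithmic side, randomized smoothing gives polynomial savings at moderate accuracy [4, 9].

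Define

$$\Gamma:=1+\min\{(\ln K)^2/\nu,\ \ln K\}. \tag{2}$$

Our main result (Props. 4 and 5) holds for all $\nu,K\ge1$ and $\epsilon\le(2\nu)^{-C_0}$, where $C_0$ is an absolute constant. It says that the optimal number of rounds of a $K$-point method, both on $\mathcal F$ and on Nemirovski's class, is within absolute constant factors of

$$1+\frac{\nu}{\Gamma}\ln\frac1\epsilon. \tag{3}$$

Thus the gain from parallel evaluation is bounded for $K\le e^{\sqrt\nu}$. It is of order $(\ln K)^2/\nu$ from there to $K=e^\nu$, and of order $\ln K$ afterwards. For a single block and $K\le e^{\sqrt\nu}$, a digit of accuracy costs order $n^2$ rounds in the worst case.

The lower bound comes from a piecewise linear convex function that is built as the method runs. In each round we draw one random vector. For each point chosen by the method, we add the admissible affine piece that is highest at that point among those whose gradient is near this vector. A comparison inequality (Sec. 2) shows that these pieces almost never obstruct a fresh random gradient. In Sec. 3 we construct a random walk that ends at a point where all the pieces will be low. In Secs. 4 and 5 we assemble and nest the hard functions; see Props. 1 and 2.

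For the upper bound, we show in Sec. 6 that, for $s\ge1$, a set of $\exp(O(\sqrt{s\nu}+s))$ points can meet every convex subset of a convex body that has relative volume at least $e^{-s}$; see Prop. 3. The threshold $e^{\sqrt\nu}$ appeared earlier in Matoušek's lower bound for such weak nets [16]. Sec. 7 describes the resulting method, and Sec. 8 proves (3) for SDCP. Convex minimization and randomized methods are treated in Sec. 9.

Throughout, we identify $\mathcal S$ with $\Re^\nu$ through an orthonormal basis, and $\|\cdot\|$ is the Euclidean norm. The symbols $c,c_1,C_0,C_1,\dots$ and the constants in $O(\cdot)$ denote positive absolute constants. We write $f^+:=\max\{f,0\}$.

## 2. Comparison properties of random sign vectors

A *sign vector* is a random vector $w$ uniformly distributed on $\{-1,1\}^\nu$. It satisfies $\|w\|^2=\nu$ and, for every $u\in\Re^\nu$,

$$\mathbb E\langle u,w\rangle^2=\|u\|^2,\qquad \mathbb E\,e^{\langle u,w\rangle}\le e^{\|u\|^2/2}. \tag{4}$$

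Talagrand's convex distance inequality [23, Thm. 4.1.1] implies that, for every nonempty closed convex $A\subseteq\Re^\nu$ and every $r\ge0$,

$$\Pr[w\in A]\cdot\Pr[\operatorname{dist}(w,A)\ge r]\le e^{-r^2/16}. \tag{5}$$

Part (a) of the following lemma is our main tool. It says that, under any concave objective, a small perturbation of one sign vector almost always does at least as well as an independent sign vector.

**Lemma 1.** *Let $w,w'$ be independent sign vectors.*

(a) *For any concave $\phi:\Re^\nu\to\Re$ and any $r>0$,*

$$\Pr\Big[\phi(w')>\max_{\|g-w\|\le r}\phi(g)\Big]\le2e^{-r^2/32}.$$

(b) *If $P$ is an orthogonal projection whose kernel has dimension at most $\nu/32$, then $\Pr[\|Pw\|^2<3\nu/4]\le2e^{-\nu/256}$.*

*Proof.* (a) Let $\theta:=e^{-r^2/32}$, and let $\tau$ be the largest number with $\Pr[\phi(w')\ge\tau]\ge\theta$. Since $\phi(w')$ takes finitely many values, $\tau$ exists and $\Pr[\phi(w')>\tau]<\theta$. The set $A:=\{g:\phi(g)\ge\tau\}$ is closed and convex, so (5) gives $\Pr[\operatorname{dist}(w,A)\ge r]\le\theta$. Outside these two events, the maximum is at least $\tau$ and $\phi(w')\le\tau$.

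(b) We have $\mathbb E\|w-Pw\|^2\le\nu/32$. By Markov's inequality, the convex set $A:=\{g:\|g-Pg\|\le\sqrt\nu/4\}$ has probability at least $1/2$. If $\|Pw\|^2<3\nu/4$, then $\|w-Pw\|>\sqrt\nu/2$, so $\operatorname{dist}(w,A)\ge\sqrt\nu/4$. Now apply (5). □

## 3. Boundedness of drift

In this section and the next, let $\lambda:=\max\{\ln K,\sqrt\nu\}$, and let $k,m$ be integers with

$$1\le k\le10^{-8}(\nu/\lambda)^2,\qquad 1\le m\le\lambda. \tag{6}$$

Put $T:=km$. From (6) and $\lambda^2\ge\nu$ we get

$$k\le10^{-8}\nu,\qquad 10^4\le\lambda\le10^{-4}\nu,\qquad T\le\lambda^3. \tag{7}$$

We divide the times $t=1,\dots,T$ into $m$ epochs of length $k$, so that $t$ lies in epoch $i(t):=\lceil t/k\rceil$. The stepsize in epoch $i$ is

$$\sigma_i:=15\cdot16^{-i}/\sqrt{k\nu}.$$

Let $w_0,w_1,\dots,w_T$ be independent sign vectors. [The vector $w_0$ is used only in the analysis.] Define

$$z_1:=0,\qquad z_{t+1}:=z_t-\sigma_{i(t)}P_tw_t,\qquad \bar x:=z_{T+1}, \tag{8}$$

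where $P_t$ is chosen as follows. Let $p_i:=z_{(i-1)k+1}$ be the position at the start of epoch $i$, so that $p_{m+1}=\bar x$. At a time $t$ in epoch $i$, an index $j$ with $1\le j<t$ is *locked* if either $i(j)=i$, or

$$i(j)<i\quad\text{and}\quad|\langle w_j,z_t-p_i\rangle|\ge2^{\,i-i(j)}\nu\sigma_i .$$

Then $P_t$ is the orthogonal projection onto the orthogonal complement of the vectors $w_j$ with $j$ locked. Both $z_t$ and $P_t$ are functions of $w_1,\dots,w_{t-1}$.

Locking prevents later steps from undoing the step along $-w_j$. The device is borrowed from the edge walk of Lovett and Meka [14].

**Lemma 2.** (a) *For every outcome, $\|\bar x\|\le1$ and*

$$|\langle w_t,\bar x-z_{t+1}\rangle|\le\nu\sigma_{i(t)}/4,\qquad t=1,\dots,T. \tag{9}$$

(b) *With probability at least $2^{-m}$, at most $2k$ indices are locked at each time and*

$$|\langle w_0,\bar x-z_t\rangle|\le\nu\sigma_{i(t)}/8,\qquad t=1,\dots,T. \tag{10}$$

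*Proof.* (a) While $j$ is locked, $\langle w_j,z_t\rangle$ does not change. Hence $j$ stays locked until the epoch ends, and the ranges of the $P_t$ decrease within an epoch. For $j<t$ in the same epoch, this gives

$$\langle P_tw_t,P_jw_j\rangle=\langle P_tw_t,w_j\rangle=0.$$

Therefore $\|p_{i+1}-p_i\|\le\sqrt{k\nu}\,\sigma_i=15\cdot16^{-i}$, and summing over $i$ gives $\|\bar x\|\le1$.

Now fix $j$. After step $j$, the inner product of $w_j$ with the position is constant for the rest of epoch $i(j)$. In epoch $i=i(j)+l$, each step changes it by at most $\nu\sigma_i$, and only if $j$ is not locked. Thus

$$|\langle w_j,p_{i+1}-p_i\rangle|\le(2^l+1)\nu\sigma_i=(8^{-l}+16^{-l})\,\nu\sigma_{i(j)}.$$

Summing over $l\ge1$ and using $1/7+1/15<1/4$ proves (9).

(b) Fix an epoch $i$, and condition on $w_0$ and on the vectors of the earlier epochs. Let $w$ be any one of these vectors. During epoch $i$, the sequence $\langle w,z_t-p_i\rangle$ is a martingale, and by (4) its final second moment is at most $k\nu\sigma_i^2$. By Kolmogorov's maximal inequality, its absolute value reaches a level $b$ with probability at most $k\nu\sigma_i^2/b^2$.

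It follows that an index from epoch $i-l$ becomes locked with probability at most $4^{-l}k/\nu$. The expected number of indices from earlier epochs that become locked is therefore at most $k^2/(3\nu)\le k/4$. This number exceeds $k$ with probability at most $1/4$. Likewise, $|\langle w_0,z_t-p_i\rangle|$ reaches $2\sqrt{k\nu}\,\sigma_i$ with probability at most $1/4$.

So, with conditional probability at least $1/2$, neither event occurs in epoch $i$. With probability at least $2^{-m}$, neither occurs in any epoch. In that case at most $2k$ indices are locked at any time, and for $t$ in epoch $i$,

$$|\langle w_0,\bar x-z_t\rangle|\le2\sqrt{k\nu}\Big(\sigma_i+\sum_{l\ge i}\sigma_l\Big)\le5\sqrt{k\nu}\,\sigma_i\le\nu\sigma_i/8,$$

where the last inequality uses (7). □

## 4. Construction of a hard function

To allow for smoothing later, we give the method more than local information. A *$\delta$-rule of length $T$* chooses, deterministically, nonempty sets $X_1,\dots,X_T\subset\Re^\nu$ of at most $K$ points each. It chooses $X_t$ knowing the restriction of an unknown function $f$ to the open balls of radius $\delta$ about the points of $X_1,\dots,X_{t-1}$. [A rule that is specified only for some sequences of answers is extended arbitrarily to all others.] Consider the following statement.

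**H$(T,\epsilon,\delta)$:** For every $\delta$-rule of length $T$, there exist a convex 1-Lipschitz function $f:\Re^\nu\to\Re$ and a point $\bar x$ such that $\|\bar x\|\le1$, $f(\bar x)\le0$, and $f\ge\epsilon$ at every point that the rule chooses when applied to $f$.

If this statement is true, it remains true when $T$, $\epsilon$ or $\delta$ is decreased.

As in [18, 19], our hard function is a maximum of affine pieces, with later pieces hidden below earlier ones. The perturbations of the gradients serve the same purpose as the wall function of [4]. The difference is that they are fitted to the points actually chosen.

**Proposition 1.** *Let $k,m$ satisfy* (6)*, and let $T=km$ and $\epsilon=16^{-m}/(2\sqrt k)$. Then* H$(T,\epsilon,\epsilon/(2T))$ *holds.*

*Proof.* Fix an $\epsilon/(2T)$-rule of length $T$. We use the walk (8), and put

$$r:=\sqrt{96\lambda},\qquad L:=\tfrac98\sqrt\nu,\qquad h_t:=\nu\sigma_{i(t)}/4,\qquad \gamma:=\nu\sigma_m/(16T).$$

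By (7), $r\le\sqrt\nu/8$. Also,

$$\frac{\nu\sigma_m}{16L}=\frac56\cdot\frac{16^{-m}}{\sqrt k}\ge\epsilon. \tag{11}$$

*The construction.* Let $\psi_1(g):=h_1-\langle g,z_1\rangle$. In round $t$, the rule chooses $X_t$. For each $x\in X_t$, let $g_{t,x}$ maximize $\psi_t(g)+\langle g,x\rangle$ over the ball $\|g-w_t\|\le r$, with ties broken in a fixed way. Define the affine function

$$a_{t,x}(y):=\psi_t(g_{t,x})+\langle g_{t,x},y\rangle .$$

We answer round $t$ using the function

$$f_t:=\frac1L\max\{a_{j,x}:\ j\le t,\ x\in X_j\}.$$

If $t<T$, we then set

$$\psi_{t+1}(g):=\min\Big\{\psi_t(g),\ \ h_{t+1}-\langle g,z_{t+1}\rangle,\ \ \min_{x\in X_t}\big(a_{t,x}(x)-\gamma-\langle g,x\rangle\big)\Big\}. \tag{12}$$

Each $\psi_t$ is concave and piecewise linear. Both $\psi_t$ and $X_t$ are functions of $w_1,\dots,w_{t-1}$. [The probability space is finite, so the rule need not be measurable.]

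Let $f:=f_T$. Since $\|g_{t,x}\|\le L$, this function is convex and 1-Lipschitz. The definition of $\psi_t$ gives

$$a_{t,x}(z_t)\le h_t,\qquad a_{l,x'}(x)\le a_{t,x}(x)-\gamma\quad(x\in X_t,\ x'\in X_l,\ l>t). \tag{13}$$

By the second inequality, $f=f_t$ on the ball of radius $\gamma/(2L)$ about each $x\in X_t$. By (11), this radius is at least $\epsilon/(2T)$. Hence, for every outcome, the rule applied to $f$ chooses exactly $X_1,\dots,X_T$.

*Choice of an outcome.* Consider the following three events.

B1: For some $t$, some $x\in X_t$ and some $w\in\{w_0,-w_0\}$, we have $a_{t,x}(x)<\psi_t(w)+\langle w,x\rangle$.

B2: At some time $t$, at most $2k$ indices are locked and $\|P_tw_t\|^2<3\nu/4$.

B3: For some $t$ and some $x\in X_t$, we have $\langle g_{t,x}-w_t,\bar x-z_{t+1}\rangle>\nu\sigma_{i(t)}/8$.

Given $w_1,\dots,w_{t-1}$, the concave function $\psi_t+\langle\cdot,x\rangle$ is fixed, while $w_t$ and $\pm w_0$ are independent sign vectors. Lemma 1(a) and $K\le e^\lambda$ therefore give

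$$\Pr[\mathrm{B1}]\le4TKe^{-3\lambda}\le4Te^{-2\lambda}.$$

Lemma 1(b) and (7) give $\Pr[\mathrm{B2}]\le2Te^{-\nu/256}\le2Te^{-2\lambda}$.

For B3, condition on $w_1,\dots,w_t$. This fixes $u:=g_{t,x}-w_t$, which has norm at most $r$. We have

$$\langle u,\bar x-z_{t+1}\rangle=-\sum_{l>t}\sigma_{i(l)}\langle P_lu,w_l\rangle,\qquad \sum_{l>t}\sigma_{i(l)}^2\le2k\sigma_{i(t)}^2 .$$

Applying (4) successively to $w_T,w_{T-1},\dots,w_{t+1}$, we find that the moment generating function of $\langle u,\bar x-z_{t+1}\rangle$ at $\theta$ is at most $\exp(\theta^2kr^2\sigma_{i(t)}^2)$. Chernoff's bound and (6) then give

$$\Pr[\mathrm{B3}]\le TK\exp\Big(-\frac{\nu^2}{256\,kr^2}\Big)\le Te^{-2\lambda}.$$

By (6) and (7), the three probabilities sum to at most $7\lambda^3e^{-2\lambda}<2^{-\lambda}\le2^{-m}$. So there is an outcome for which the conclusion of Lemma 2(b) holds and none of B1, B2, B3 occurs. Fix such an outcome.

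*The value at $\bar x$.* Let $x\in X_t$ and $u:=g_{t,x}-w_t$. Then

$$\begin{aligned}
a_{t,x}(\bar x)&=a_{t,x}(z_t)+\langle w_t,z_{t+1}-z_t\rangle+\langle w_t,\bar x-z_{t+1}\rangle+\langle u,z_{t+1}-z_t\rangle+\langle u,\bar x-z_{t+1}\rangle\\
&\le\nu\sigma_{i(t)}\Big(\frac14-\frac34+\frac14+\frac18+\frac18\Big)=0 .
\end{aligned}$$

The five terms are bounded using, in order, (13), the exclusion of B2, (9), $\|u\|\le\sqrt\nu/8$, and the exclusion of B3. Hence $f(\bar x)\le0$.

*The values at the chosen points.* Let $w\in\{w_0,-w_0\}$. Since B1 does not occur, (12) gives

$$\psi_{t+1}(w)\ge\min\{\psi_t(w)-\gamma,\ h_{t+1}-\langle w,z_{t+1}\rangle\}.$$

By induction, $\psi_t(w)\ge\min_{j\le t}(h_j-\langle w,z_j\rangle)-T\gamma$. Given $x\in X_t$, choose the sign of $w$ so that $\langle w,x-\bar x\rangle\ge0$. Using the exclusion of B1 again, and then (10), we obtain

$$a_{t,x}(x)\ge\psi_t(w)+\langle w,x\rangle\ge\min_{j\le t}\big(h_j+\langle w,\bar x-z_j\rangle\big)-T\gamma\ge\frac{\nu\sigma_m}{8}-\frac{\nu\sigma_m}{16}.$$

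By (11), $f(x)\ge\epsilon$. □

## 5. Nesting of hard functions

To reach arbitrary accuracy, we place a small copy of one hard function near the low point of another, as is done in [18, 19].

**Lemma 3.** *Let $\eta_1,\eta_2\in(0,1]$. If* H$(T_1,\eta_1,\eta_1)$ *and* H$(T_2,\eta_2,\eta_2)$ *hold, then* H$(T_1+T_2,\eta,\eta)$ *holds with $\eta=\eta_1^2\eta_2/64$.*

*Proof.* Let $\alpha:=\eta_1/8$, so that $\eta=\alpha^2\eta_2$. Fix an $\eta$-rule of length $T_1+T_2$. For a function $f_1$, put

$$\hat f_1(x):=\max\{f_1(x),\|x\|-1\}-2\alpha .$$

Running the first $T_1$ rounds of the rule on $\hat f_1$ defines an $\eta_1$-rule for $f_1$. Let $f_1$ and $\bar x_1$ be supplied by H$(T_1,\eta_1,\eta_1)$, and record the answers in these rounds.

For a function $f_2$, put

$$\hat f_2(x):=\alpha^2f_2\Big(\frac{x-(1-\alpha)\bar x_1}{\alpha}\Big),\qquad f:=\max\{\hat f_1,\hat f_2\}.$$

Continue the rule from the recorded answers, now answering with $f$. Since $\eta/\alpha\le\eta_2$, this defines an $\eta_2$-rule of length $T_2$ for $f_2$, after the displayed change of variable. Let $f_2$ and $\bar x_2$ be supplied by H$(T_2,\eta_2,\eta_2)$, and let $\bar x:=(1-\alpha)\bar x_1+\alpha\bar x_2$.

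The function $f$ is convex and 1-Lipschitz, and $\|\bar x\|\le1$. Since $\hat f_1(\bar x_1)\le-2\alpha$ and $\|\bar x-\bar x_1\|\le2\alpha$, we have $\hat f_1(\bar x)\le0$. Also $\hat f_2(\bar x)\le0$, so $f(\bar x)\le0$. At the points of the first $T_1$ rounds, $f\ge6\alpha\ge\eta$. At the later points, $f\ge\alpha^2\eta_2=\eta$.

It remains to check that $f$ agrees with the recorded answers. Let $x$ be within distance $\eta$ of a point from the first $T_1$ rounds. Since $\eta\le\alpha\le1/8$,

$$\hat f_1(x)\ge\max\{5\alpha,\ \|x\|-5/4\}.$$

On the other hand, $\hat f_2(x)\le\alpha\|x-\bar x\|\le\alpha(\|x\|+1)$. This is at most $5\alpha$ if $\|x\|\le4$, and at most $\|x\|-5/4$ otherwise. Thus $f(x)=\hat f_1(x)$. □

Combining Lemma 3 with Prop. 1 gives a bound with no restriction on the parameters.

**Proposition 2.** *There is a constant $C_1$ such that, for all $\nu,K,T\ge1$,* H$(T,\eta,\eta)$ *holds with*

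$$\ln(1/\eta)=C_1\big(T\Gamma/\nu+\ln(2\nu)\big).$$

*Proof.* Let $\eta_1\in(0,1]$. By Lemma 3 and induction, H$(T_1,\eta_1,\eta_1)$ implies H$(T,\eta,\eta)$ with

$$\ln(1/\eta)=2\lceil T/T_1\rceil\ln(8/\eta_1). \tag{14}$$

Let $\lambda=\max\{\ln K,\sqrt\nu\}$ as before.

Suppose $\lambda\le10^{-4}\nu$. Take $k:=\lfloor10^{-8}(\nu/\lambda)^2\rfloor$ and $m:=\lceil\ln\nu\rceil$, which satisfy (6). Prop. 1 gives H$(km,\eta_1,\eta_1)$ with $\eta_1=16^{-m}/(4mk^{3/2})$, so $\ln(8/\eta_1)=O(m)$. Hence (14) is $O(T/k+m)$. Here $\Gamma=1+(\ln K)^2/\nu\ge\lambda^2/\nu$, so $1/k=O(\Gamma/\nu)$, as required.

Suppose instead $\lambda>10^{-4}\nu$. Then either $\ln K>10^{-4}\nu$, or both $\nu$ and $\ln K$ are bounded by absolute constants. In either case, $\nu+\ln K=O(\Gamma)$. Let $\eta_1:=K^{-1/\nu}/2$. The set $X_1$ does not depend on $f$. By comparison of volumes, the balls of radius $\eta_1$ about its points miss some point $\bar x$ of the unit ball. Taking $f(x):=\|x-\bar x\|$ proves H$(1,\eta_1,\eta_1)$. Now (14) is $O(T(1+(\ln K)/\nu))=O(T\Gamma/\nu)$. □

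## 6. Weak nets in convex bodies

We now turn to the upper bound. Let $D\subset\Re^\nu$ be bounded and convex, with positive volume. The *depth* of a point $y$ in $D$ is

$$\operatorname{dep}(y):=\inf_H\ \operatorname{vol}(D\cap H)/\operatorname{vol}D,$$

where $H$ ranges over the closed halfspaces whose boundary contains $y$. The next lemma shows that the average of a few random points of $D$ is fairly deep. Related estimates, in terms of the Cramér transform, are given in [3]. We use Prékopa's theorem [21] that marginals and convolutions of log-concave functions are log-concave.

**Lemma 4.** *Let $q\ge1$ be an integer, and let $\theta:=\frac14\,2^{-4(\nu+2)/q}$. With probability at least $1/2$, the average of $2q$ independent uniform points of $D$ has depth at least $\theta$.*

*Proof.* Let $\xi_1,\dots,\xi_q$ be independent uniform points of $D$, and let $\rho$ be the log-concave density of their average. We first show that, for every halfspace $H=\{x:\langle u,x\rangle\ge\tau\}$ with $p:=\Pr[\xi_1\in H]$,

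$$\int_H\rho\le(4p)^{q/2}. \tag{15}$$

The function $Q(b):=\Pr[\langle u,\xi_1\rangle\ge b]$ is continuous, nonincreasing and log-concave. The variables $U_j:=Q(\langle u,\xi_j\rangle)$ are independent and uniform on $(0,1)$. If the average of the $\xi_j$ lies in $H$, log-concavity gives $\prod_jU_j\le p^q$. Since $\mathbb E\,U_j^{-1/2}=2$, Markov's inequality bounds the probability of this event by $2^qp^{q/2}$. This proves (15).

The average of $2q$ points has density

$$\hat\rho(y)=2^\nu\int\rho(x)\rho(2y-x)\,dx\le2^\nu\rho(y)\int\sqrt{\rho(x)\rho(2y-x)}\,dx,$$

where the inequality uses $\sqrt{\rho(x)\rho(2y-x)}\le\rho(y)$. The last integrand is symmetric about $y$. So, for any halfspace $H$ with $y$ on its boundary, its integral equals twice its integral over $H$. By the Cauchy–Schwarz inequality, this is at most $2(\int_H\rho)^{1/2}$. Using (15) and taking the infimum over $H$, we get

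$$\hat\rho(y)\le2^{\nu+1}\big(4\operatorname{dep}(y)\big)^{q/4}\rho(y).$$

Hence the integral of $\hat\rho$ over $\{\operatorname{dep}<\theta\}$ is at most $2^{\nu+1}(4\theta)^{q/4}=1/2$. □

We need two facts about Vapnik–Chervonenkis (VC) dimension.

N1: Let $\mu$ be a probability measure, let $\theta\in(0,1)$, and consider a family of sets of VC-dimension at most $v$. With positive probability, a sample of $O((v/\theta)\ln(2/\theta))$ independent points from $\mu$ meets every member of measure at least $\theta$ [2, 11]. [The measurability condition of [2] holds for the two families below.]

N2: Closed halfspaces in $\Re^\nu$ have VC-dimension $\nu+1$. Polytopes in $\Re^\nu$ with at most $N$ vertices, $N\ge2$, have VC-dimension $O(\nu^2N\ln N)$ [13].

The use of N1 to enclose the deep points of a convex set in a polytope follows Naszódi [17].

**Proposition 3.** *There is a constant $C_2\ge1$ with the following property. For every nonempty bounded open convex $G\subset\Re^\nu$ and every $s\ge1$, there is a set $X\subset G$ with*

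$$\ln|X|\le C_2(\sqrt{s\nu}+s)$$

*that meets every convex $D\subseteq G$ with $\operatorname{vol}D\ge e^{-s}\operatorname{vol}G$.*

*Proof.* Let $q:=\lceil\sqrt{\nu/s}\,\rceil$, and let $\theta$ be as in Lemma 4. Let $\mu$ be the law of the average of $2q$ independent uniform points of $G$.

Fix a set $D$ as in the statement. By N1 and N2, some $Y\subset D$ meets every closed halfspace that contains at least a fraction $\theta$ of the volume of $D$, where $|Y|\le N=O((\nu/\theta)\ln(2/\theta))$ and $N$ does not depend on $D$. A point outside $\operatorname{conv}Y$ lies on the boundary of a closed halfspace that misses $Y$, so its depth in $D$ is less than $\theta$. Thus $\operatorname{conv}Y$ contains every point of depth at least $\theta$.

With probability at least $e^{-2qs}$, all $2q$ uniform points of $G$ fall in $D$. Given this event, they are independent and uniform in $D$. Lemma 4 therefore gives

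$$\mu(\operatorname{conv}Y)\ge e^{-2qs}/2 .$$

By N1 and N2, there is a set $X\subset G$ that meets every polytope with at most $N$ vertices and $\mu$-measure at least $e^{-2qs}/2$, and that satisfies

$$\ln|X|=O\big(qs+\ln N+\ln(2\nu)\big)=O\big(qs+\nu/q+\ln(2\nu)\big)=O(\sqrt{s\nu}+s).$$

This set does not depend on $D$, and it meets $\operatorname{conv}Y\subseteq D$. □

**Corollary 1.** *There is a constant $c_1$ with the following property. For every $K\ge1$ and every nonempty bounded open convex $G\subset\Re^\nu$, there is a nonempty set $X\subset G$ of at most $K$ points such that every convex $D\subseteq G$ disjoint from $X$ has $\operatorname{vol}D\le e^{-c_1\Gamma}\operatorname{vol}G$.*

*Proof.* Let $s:=(\Gamma-1)/(4C_2^2)$. By (2), $C_2(\sqrt{s\nu}+s)\le\ln K$. If $s\ge1$, then $s\ge\Gamma/(8C_2^2)$, and we apply Prop. 3. Otherwise $\Gamma\le1+4C_2^2$, and we let $X$ consist of the centroid of $G$. A convex set that misses the centroid lies in a halfspace whose boundary contains the centroid. By Grünbaum's theorem [10], its relative volume is at most $1-1/e$. □

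## 7. Algorithm description

The following method for SDCP is a cutting plane method in which the set from Cor. 1 replaces the centroid. Cutting plane methods for monotone problems go back to [15], and the separating direction is of the kind used in [22]. As in [6], the points need not lie in $\mathcal S_+$.

**Algorithm 1.** *Choose $\epsilon\in(0,1)$, and let $G_0:=\{y\in\mathcal S:\|y\|<2\}$. For $t=1,2,\dots$, obtain $G_t$ from $G_{t-1}$ as follows.*

**Iteration.** *Let $X_t$ be the set given by Cor. 1 for $G_{t-1}$. Evaluate $F$ on $X_t$. If $R(x)\le\epsilon$ for some $x\in X_t$, output $x$ and stop. Otherwise, for each $x\in X_t$, evaluate $F$ at $\tilde x:=[x-F(x)/2]_+$, and let*

$$d_x:=2(x-\tilde x)-F(x)+F(\tilde x).$$

*Then let $G_t:=\{y\in G_{t-1}:\langle d_x,y-x\rangle<0\ \text{ for all }x\in X_t\}$.*

Each iteration takes at most two rounds. The choice of $X_t$ depends only on $G_{t-1}$ and needs no evaluation of $F$, so the method is deterministic once one such choice is fixed for each set. We do not claim that $X_t$ can be computed efficiently. The next lemma shows that the cuts preserve a ball about each solution.

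**Lemma 5.** *Let $F\in\mathcal F$, let $x^*$ solve* (1)*, and suppose $R(x)>\epsilon$. Then $\langle d_x,y-x\rangle<0$ whenever $\|y-x^*\|\le\epsilon/6$.*

*Proof.* Let $\Delta:=\|x-\tilde x\|$. The vector $v:=2(x-\tilde x)-F(x)$ is normal to $\mathcal S_+$ at $\tilde x$, so $\tilde x=[\tilde x+v]_+$. Since $[\cdot]_+$ is nonexpansive, $\|\tilde x-[x-F(x)]_+\|\le\Delta$. Hence $R(x)\le2\Delta$, and so $\Delta>\epsilon/2$.

Normality gives $\langle v,\tilde x-x^*\rangle\ge0$. Monotonicity and (1) give $\langle F(\tilde x),\tilde x-x^*\rangle\ge0$. Adding these, $\langle d_x,\tilde x-x^*\rangle\ge0$. Since $F$ is 1-Lipschitz, we also have $\langle d_x,x-\tilde x\rangle\ge\Delta^2$ and $\|d_x\|\le3\Delta$. Therefore

$$\langle d_x,y-x\rangle\le3\Delta\|y-x^*\|-\Delta^2\le\Delta(\epsilon/2-\Delta)<0.\qquad\square$$

## 8. Complexity analysis for SDCP

We now use Secs. 5–7 to prove (3) for SDCP.

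**Proposition 4.** *There are constants $c>0$ and $C_0\ge1$ such that the following hold for every $\mathcal S$ and every $K\ge1$.*

(a) *For every $F\in\mathcal F$ and $\epsilon\in(0,1)$, Algorithm 1 outputs an $\epsilon$-solution within $1+2\nu\ln(12/\epsilon)/(c_1\Gamma)$ rounds.*

(b) *Let $0<\epsilon\le(2\nu)^{-C_0}$. Suppose a $K$-point method, which may see the germ of $F$ at each chosen point, outputs an $\epsilon$-solution within $T$ rounds for every $F\in\mathcal F$. Then*

$$T\ge c\Big(1+\frac\nu\Gamma\ln\frac1\epsilon\Big).$$

*This remains true if the method need only succeed on those $F\in\mathcal F$ that are strongly monotone, are infinitely differentiable with Lipschitz continuous Jacobian, and have a positive definite solution.*

*Proof.* (a) Let $x^*$ be a solution with $\|x^*\|\le1$, and suppose $t$ iterations are completed without stopping. By Lemma 5, each of $G_0,\dots,G_t$ contains the ball of radius $\epsilon/6$ about $x^*$. In particular, these open convex sets are nonempty. Since $G_j$ is disjoint from $X_j$, Cor. 1 gives

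$$(\epsilon/12)^\nu\le\operatorname{vol}G_t/\operatorname{vol}G_0\le e^{-c_1\Gamma t}.$$

Thus $t\le\nu\ln(12/\epsilon)/(c_1\Gamma)$. The final iteration uses one round.

(b) Let $\eta\in(0,1)$ be given by Prop. 2 for length $T+1$. Fix a smooth, radial, radially nonincreasing probability density $\varphi$ that is constant for $\|y\|\le\eta/8$ and vanishes for $\|y\|\ge\eta/4$. Then

$$\int\|\nabla\varphi\|\le-\frac8\eta\int\langle y,\nabla\varphi(y)\rangle\,dy=\frac{8\nu}\eta .$$

Let $\beta:=4\sqrt n$, and let $I\in\mathcal S$ be the identity matrix. To a convex 1-Lipschitz function $f$ we associate

$$\tilde f:=f^+*\varphi,\qquad \Phi(y):=\tilde f(y)+\frac\eta4\|y\|^2,\qquad F(x):=\frac{\eta}{9\nu\beta}\,\nabla\Phi(\beta x-2I).$$

The function $\tilde f$ is convex, nonnegative, 1-Lipschitz, and within $\eta/4$ of $f^+$. Its derivatives of every positive order are bounded, and its Hessian has operator norm at most $8\nu/\eta$. Hence $F$ is smooth and 1-Lipschitz, has a Lipschitz continuous Jacobian, and is strongly monotone with modulus $\varrho:=\eta^2/(18\nu)$.

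The germ of $F$ at $x$ is determined by the restriction of $f$ to the ball of radius $\eta$ about $\beta x-2I$. So the method, with its output $\hat x$ counted as one more round, defines an $\eta$-rule of length $T+1$ for $f$. Let $f$ and $\bar x$ be supplied by H$(T+1,\eta,\eta)$. Then $\Phi(\bar x)\le\eta/2$, and the point $\hat y:=\beta\hat x-2I$ satisfies $\tilde f(\hat y)\ge3\eta/4$.

Let $y^*$ minimize $\Phi$. From $\Phi(y^*)\le\eta/2$ we get $\|y^*\|\le\sqrt2$ and $\tilde f(y^*)\le\eta/2$. The first inequality shows that $x^*:=(y^*+2I)/\beta$ is positive definite and has norm at most 1. Since $F(x^*)=0$, this point solves (1), and $F$ belongs to the stated subclass of $\mathcal F$. The second inequality gives $\|\hat y-y^*\|\ge\eta/4$, that is, $\|\hat x-x^*\|\ge\eta/(4\beta)$.

For a 1-Lipschitz mapping that is strongly monotone with modulus $\varrho$, Pang's error bound [20] states that $\|x-x^*\|\le2R(x)/\varrho$ for all $x\in\mathcal S$. Using $n\le\nu$, we conclude that

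$$\epsilon\ge R(\hat x)\ge\frac{\varrho\eta}{8\beta}\ge\frac{\eta^3}{576\,\nu^{3/2}}. \tag{16}$$

By the choice of $\eta$, this implies

$$\ln(1/\epsilon)\le C_3\big((T+1)\Gamma/\nu+\ln(2\nu)\big)$$

for a constant $C_3\ge1$. Taking $C_0:=4C_3$, we obtain

$$T+1\ge\frac{\nu\ln(1/\epsilon)}{2C_3\Gamma}. \tag{17}$$

A method with $T=0$ is also a 1-point method. For $K=1$ we have $\Gamma=1$, and the right-hand side of (17) is then at least $2\ln2>1$. Hence $T\ge1$, and the result follows from (17). □

The hard mapping in (b) satisfies the hypotheses on $F$ in the global linear convergence result of [6, Cor. 3(b)]. Its solution is strictly complementary and nondegenerate in the sense of [6, Sec. 8]. There is no conflict with the convergence results of [6], because this mapping depends on the method and on $T$, and its modulus decreases as $T$ grows. Notice also that the cone constraint is inactive at the solution. The difficulty comes entirely from the nonlinearity of $F$.

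## 9. Convex minimization and randomized methods

We now treat the problem of [18], with the cube replaced by any compact convex set $G\subset\Re^\nu$ with nonempty interior. The unknown is a continuous convex function $f:G\to[0,1]$, and the goal is a point $x\in G$ with $f(x)\le\min_Gf+\epsilon$. The oracle is local, meaning that its answer depends only on the germ of $f$. At interior points it returns at least the value and a subgradient.

**Proposition 5.** *For every such $G$ and oracle, every $K\ge1$, and $0<\epsilon\le(2\nu)^{-C_0}$, the least number of rounds in which a $K$-point method reaches this goal for all $f$ is within absolute constant factors of* (3)*.*

*Proof.* For the upper bound, let $G_0$ be the interior of $G$. Choose $X_t$ by Cor. 1 applied to $G_{t-1}$, obtain subgradients $f'(x)$ for $x\in X_t$, and let

$$G_t:=\{y\in G_{t-1}:\langle f'(x),y-x\rangle<0\ \text{ for all }x\in X_t\}.$$

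Stop as soon as $\operatorname{vol}G_t<\epsilon^\nu\operatorname{vol}G$, and output the best point seen. This takes at most $1+\nu\ln(1/\epsilon)/(c_1\Gamma)$ rounds. Let $x^*$ minimize $f$. By comparison of volumes, some point $y\in(1-\epsilon)x^*+\epsilon G_0\subseteq G_0$ has been cut off, say by the point $x$. Then $f(x)\le f(y)\le f(x^*)+\epsilon$.

For the lower bound, John's theorem allows us to assume, after an affine change of variable, that $G$ contains the unit ball and lies in the concentric ball of radius $\nu$. Given a method with $T$ rounds, take $\eta$ from Prop. 2 for length $T+1$. Apply the method to the restriction of $f^+/(2\nu)$ to $G$, and count its output as one more round. This defines an $\eta$-rule for $f$.

For the function $f$ supplied by H$(T+1,\eta,\eta)$, we have $f(x)\le\|x-\bar x\|\le2\nu$ on $G$. So $f^+/(2\nu)$ maps $G$ into $[0,1]$ and has minimum 0, while its value at the output is at least $\eta/(2\nu)$. Thus $\epsilon\ge\eta/(2\nu)$. This is stronger than the bound on $\epsilon$ in (16), and we finish as in Prop. 4(b). □

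Prop. 5 also shows that Prop. 3 is sharp. Suppose that $K$ points suffice in Prop. 3 for a given $s$ and all $G$. Then the method above needs at most $1+\nu\ln(1/\epsilon)/s$ rounds, and letting $\epsilon\to0$ gives $s=O(\Gamma)$. For $s$ above an absolute constant, this means $\sqrt{s\nu}+s=O(\ln K)$.

At moderate accuracy, Prop. 1 can be used directly.

**Corollary 2.** *Let $\epsilon>0$ and $\lambda=\max\{\ln K,\sqrt\nu\}$. Suppose a $K$-point method with a local oracle minimizes, to within $\epsilon$, every convex 1-Lipschitz function on $\Re^\nu$ that has a minimizer in the unit ball. Then in the worst case it needs at least*

$$k:=\big\lfloor10^{-8}\min\{\epsilon^{-2},\ (\nu/\lambda)^2\}\big\rfloor$$

*rounds.*

*Proof.* Suppose $k\ge1$ and $k-1$ rounds suffice. Apply the method to $f^+$, count its output as one more round, and use Prop. 1 with $m=1$. The resulting function $f^+$ attains its minimum 0 at $\bar x$. Its value at the output is at least $1/(32\sqrt k)>\epsilon$, a contradiction. □

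Thus, for $K\le e^{\sqrt\nu}$ and small $\epsilon\ge\nu^{-1/2}$, the $O(\epsilon^{-2})$ rounds of the subgradient method are optimal among deterministic methods. By contrast, the randomized method of Bubeck et al. [4, Thm. 4] solves these problems with high probability in $O(\nu^{1/3}\epsilon^{-2/3})$ rounds, up to logarithmic factors, using polynomially many evaluations. At $\epsilon=\nu^{-1/2}$, about $\nu^{2/3}$ randomized rounds therefore suffice, while order $\nu$ deterministic rounds are necessary. In particular, no deterministic quadrature rule of polynomial size can replace the sampling in [4, 9] and keep their worst-case guarantees.

A short random seed does not help either. Suppose a method uses $b$ random bits and succeeds with positive probability on every instance. We can run all $2^b$ seeds in parallel and compare their outputs in one more round, which gives a deterministic $2^bK$-point method. So our lower bounds apply to such methods, with $K$ replaced by $2^bK$ and a loss of one round.

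## 10. Possible extensions

We have determined the parallel complexity of deterministic methods for monotone SDCP and for convex minimization when $\epsilon$ is below a fixed negative power of $2\nu$. Several questions remain.

One concerns lower accuracy. Cor. 2 treats Lipschitz functions in the Euclidean norm, but we have not determined the complexity on the cube for constant $\epsilon$. For the class $\mathcal F$, a sharp bound at low accuracy would presumably need hard mappings that are not gradients. A second question is whether the sets in Prop. 3 can be constructed deterministically in time polynomial in their size, for example when $G$ is a polytope. A third is whether the lower bound in Prop. 4(b) persists as $\epsilon\to0$ if the modulus of strong monotonicity is required to be at least a fixed negative power of $\nu$.
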